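# Optimal approximation of distributed delays by stable distributed delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed delay with an unstable exponential-polynomial kernel can be approximated, in the norm of the convolution algebra, by a stable filter of order $n$ combined with one pointwise delay. We determine how fast the best such approximation converges when the poles of the filter are free. If the gain of the delayed branch is bounded by a fixed constant, convergence is geometric, and the exact ratio is given by complete elliptic integrals. If the gain is unrestricted and the kernel has an exponentially growing mode, convergence is factorial, and we find the exact $n$th-root constant. For a single growing exponential we also describe the transition between these two regimes. The results are applied to stabilization with an imperfect delay line.

## 1. Introduction

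Control laws for systems with dead time, such as the finite spectrum assignment of Manitius and Olbrot [1], contain operators

$$y(t)=\int_0^\vartheta f(\tau)u(t-\tau)\,d\tau ,$$

where $f$ is an exponential polynomial. When $f$ has an unstable mode, the natural realization of this distributed delay relies on an unstable pole–zero cancellation. The operator must then be approximated.

Numerical quadrature can destabilize the closed loop [2], a defect repaired by low-pass filtering in [3, 4]. Rational approximations were developed in [5, 6]. Their convergence is limited to an algebraic rate by the slow decay of the Hankel singular values of delay systems [7]. Lu, Di Loreto, Eberard and Simon [8] proposed to keep one pointwise delay and to replace $f$ by a stable exponential polynomial $g$. Their main result [8, Theorem 3 and Corollary 2] is that such kernels are dense for the graph topology. For $f(t)=e^{\lambda t}$, their Bernstein construction guarantees accuracy $\varepsilon$ with an order of size $\varepsilon^{-3}$.

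Classical polynomial approximation converges much faster, but leaves two questions open. The first is how much can be gained by placing the poles freely. The second concerns sensitivity: the realization must cancel the tail of $g$ beyond $\vartheta$, and this tail can be enormous. Turán's inequality (see [9, Lemma 12.2]) bounds the growth of an exponential sum outside an interval, but does not give the optimal compromise between accuracy and tail size.

We answer both questions. Let $\varepsilon_n(f,M)$ be the least $L_1(0,\vartheta)$ error among stable $g$ of order $n$ with $\int_\vartheta^\infty|g|\le M$. Suppose that $0<M<\int_\vartheta^\infty|f|$, which allows every finite $M>0$ if $f$ is unstable. Define $T$ by $\int_\vartheta^T|f|=M$. Our main result, Theorem 1, is

$$\lim_{n\to\infty}\varepsilon_n(f,M)^{1/n}=\exp\Big(-\frac{\pi}{2}\,\frac{\mathbf K(k')-\mathbf E(k')}{\mathbf E(k)}\Big),\qquad k=\frac{\vartheta}{2T-\vartheta},\quad k'=\sqrt{1-k^2}.$$

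Here $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals, as functions of the modulus. Theorem 2 gives the rate for $f(t)=e^{\lambda t}$, $\operatorname{Re}\lambda>0$, along any sequence $M_n\to\infty$. Theorem 3 treats $M=\infty$ for every $f$ with an exponentially growing mode. To our knowledge, none of these rates was known.

Several ingredients come from earlier work.

- The same elliptic exponent governs the decay of prolate spheroidal eigenvalues; see Bonami and Karoui [10]. We do not use their estimates.
- Our construction combines Hermite's interpolation formula with a conformal map of comb type [11].
- The lower bound uses the divisible sandpile iteration [12], comparison of mass concentrations through the Riesz inequality [13], and the sawtooth correction of an argument from the theory of Beurling–Malliavin multipliers [14].

Section 2 fixes notation and studies an elliptic integral. Section 3 contains the construction, the lower bound and the main theorem. Section 4 discusses growing and unrestricted gains, and Section 5 deals with stabilization.

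## 2. Stable distributed delays

### 2.1. Order and tail gain

Let $\mathscr A$ be the convolution Banach algebra of causal kernels made of an integrable function and a summable series of Dirac masses. On integrable functions its norm is the $L_1$ norm. A hat denotes the Laplace transform, and $D=d/dt$.

An *exponential polynomial* of order at most $n$ is a solution on $[0,\infty)$ of $q(D)g=0$, where $q$ is a monic complex polynomial of degree $n$. We write $g\in\mathscr S_n$ if the zeros of $q$ can be taken in $\operatorname{Re}s<0$. Put

$$g^\flat=g\,\mathbf 1_{[0,\vartheta]},\qquad g^\sharp(t)=g(t+\vartheta)\quad(t\ge0),\qquad \Gamma(g)=\|g^\sharp\|_{L_1}.$$

For $g(t)=\mathsf Ce^{\mathsf At}\mathsf B\in\mathscr S_n$, with $\mathsf A$ Hurwitz, the distributed delay $g^\flat$ has transfer function $\hat g-e^{-\vartheta s}\hat g^\sharp$ and the stable realization

$$\dot x(t)=\mathsf Ax(t)+\mathsf Bu(t)-e^{\mathsf A\vartheta}\mathsf Bu(t-\vartheta),\qquad y=\mathsf Cx. \tag{1}$$

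These kernels form the class $\mathscr K_s$ of [8]. The *tail gain* $\Gamma(g)$ is the $\mathscr A$-norm of the delayed branch of (1).

**Definition 1.** For an exponential polynomial $f$ and $0<M\le\infty$,

$$\varepsilon_n(f,M)=\inf\{\|f^\flat-g^\flat\|_{\mathscr A}:\ g\in\mathscr S_n,\ \Gamma(g)\le M\}.$$

Kernels supported on $[\vartheta_1,\vartheta_2]$ reduce to this setting by translation. If $f$ is unstable then $\Gamma(f)=\infty$, since $\hat f$ has a pole in $\operatorname{Re}s\ge0$.

The substitution $f(t)\mapsto\frac\vartheta2f(\vartheta t/2)$ preserves $L_1$ norms. **In the lemmas and proofs of Sections 3 and 4 we therefore take $\vartheta=2$.** The letter $C$ denotes positive constants whose value may change.

### 2.2. An elliptic integral

For $0<k<1$ put

$$b=\frac{\pi}{2\mathbf E(k)}\in\Big(1,\frac\pi2\Big),\qquad a=kb,\qquad \kappa=\kappa(k)=b\,\big(\mathbf K(k')-\mathbf E(k')\big).$$

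For $\operatorname{Re}z>0$ define, with the principal square root,

$$\phi(z)=\int_0^z\sqrt{\frac{b^2+\tau^2}{a^2+\tau^2}}\,d\tau,\qquad L(z)=z+\kappa-\phi(z).$$

Both functions extend continuously to $\operatorname{Re}z\ge0$ and are real on the real axis. On $[0,\infty)$ the function $\phi$ is concave, with $\phi'(0)=1/k$ and $1<\phi'(x)<1/k$ for $x>0$.

Let $P_x(y)=x/(\pi(x^2+y^2))$ be the Poisson kernel. We call a function *symmetric decreasing* if it is nonnegative, even and nonincreasing in $|y|$. Convolution preserves this property.

**Lemma 1.**

1. As $y$ runs through $[0,a]$, $[a,b]$ and $[b,\infty)$, the point $\phi(iy)$ moves strictly monotonically along straight lines from $0$ to $i\pi/2$, then to $\kappa+i\pi/2$, then to $\kappa+i\infty$.
2. For $|z|\ge2$ we have $|L(z)|\le C/|z|$, with $C$ independent of $k$.
3. The function $w(y)=\operatorname{Re}L(iy)$ is symmetric decreasing, equals $\kappa$ exactly on $[-a,a]$, and vanishes for $|y|\ge b$. Moreover $\operatorname{Re}L(x+iy)=(P_x*w)(y)$.
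4. $\operatorname{Re}\phi(x+iy)$ increases with $x$ and is at least $\phi(x)$.

**Proof.** On the three intervals, $\frac{d}{dy}\phi(iy)$ equals $|(b^2-y^2)/(a^2-y^2)|^{1/2}$ multiplied by $i$, $1$ and $i$ respectively. The substitution $y=a\sin\theta$ shows that the first segment has length $b\mathbf E(k)=\pi/2$. The substitution $y^2=b^2(1-k'^2\sin^2\theta)$ shows that the second has length $\kappa$. This proves item 1.

Since $\operatorname{Re}\phi'>0$, we have $|\phi'-1|\le|\phi'^2-1|\le C|z|^{-2}$ for $|z|\ge2$. Hence $\phi(z)-z$ tends to a limit at infinity, with error at most $C/|z|$. The limit is real, and its real part is $\kappa$ by item 1. This proves item 2.

Item 3 follows from item 1 and the Poisson formula for the bounded function $L$. Item 4 holds because $\operatorname{Re}\phi'>0$ and $P_x*w$ is maximal at $0$. □

## 3. Approximation with bounded gain

### 3.1. A constructive approximation

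For $n\ge2$ and $1\le b\le\pi/2$, let $\Omega_n$ be the disc $|z|<n$ cut along $\{iy:|y|\ge b\}$. The two banks of each cut count as distinct parts of the boundary.

**Lemma 2.** Let $A$ be holomorphic in $\Omega_n$ and continuous up to the boundary, with $|A(z)|\ge A_0e^{n|\operatorname{Re}z|}$ on the boundary for some $A_0>0$. Let $|\zeta|\le1/2$ and $A(\zeta)\ne0$. Let $Q(x)$ be the sum of the residues of

$$z\mapsto\frac{A(\zeta)\,e^{nzx}}{A(z)(\zeta-z)}$$

at the zeros of $A$. Then, with an absolute constant $C$,

$$|e^{n\zeta x}-Q(x)|\le C A_0^{-1}|A(\zeta)|\log n\qquad(-1\le x\le1).$$

**Proof.** The residue theorem gives

$$e^{n\zeta x}-Q(x)=\frac{A(\zeta)}{2\pi i}\oint_{\partial\Omega_n}\frac{e^{nzx}\,dz}{A(z)(z-\zeta)} ,$$

and $\oint_{\partial\Omega_n}|dz|/|z-\zeta|\le C\log n$. □

By Lemma 1, $-i\sinh\phi$ is real on $i(-b,b)$. It therefore extends by reflection to the cut plane. With $\mathsf T_n$ the Chebyshev polynomial, put

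$$A_n(z)=\mathsf T_n(-i\sinh\phi(z)),\qquad p(z)=\operatorname{Re}\phi(|\operatorname{Re}z|+i\operatorname{Im}z).$$

In the right half-plane $A_n=\cosh(n(\phi-i\pi/2))$. By symmetry, throughout the cut plane,

$$\sinh(np)\le|A_n|\le e^{np}. \tag{2}$$

Thus the zeros of $A_n$ lie on $i[-a,a]$. They are the $n$ simple zeros $i\omega_j$ determined by

$$\int_0^{\omega_j}\sqrt{\frac{b^2-y^2}{a^2-y^2}}\,dy=\frac{\pi(n+1-2j)}{2n},\qquad j=1,\dots,n.$$

Let $\eta>0$ and $\lambda\in\mathbb C$ be such that $\zeta=\eta+\lambda/n$ satisfies $\operatorname{Re}\zeta>0$ and $|\zeta|\le1/2$. Our approximation of $e^{\lambda t}$ is

$$g_\lambda(t)=e^\lambda\sum_{j=1}^n\frac{A_n(\zeta)}{A_n'(i\omega_j)(\zeta-i\omega_j)}\,e^{n(i\omega_j-\eta)(t-1)}\in\mathscr S_n. \tag{3}$$

In the notation of Lemma 2, $g_\lambda(t)=e^{\lambda-n\eta(t-1)}Q(t-1)$.

On $\partial\Omega_n$, Lemma 1 gives $np\ge n|\operatorname{Re}z|+n\kappa-C$. Once $n\kappa$ exceeds an absolute constant, (2) and Lemma 2 yield

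$$\|e^{\lambda t}-g_\lambda\|_{L_1(0,2)}\le C|e^\lambda|\,e^{n(p(\zeta)+\eta-\kappa)}\log n, \tag{4}$$

with $C$ absolute.

To estimate the tail we use the boundary $\mathcal R_\xi$ of the rectangle with vertices $\pm\xi\pm ib$, where $\xi>0$ and $\xi\ne\operatorname{Re}\zeta$. By Lemma 1, $p\ge\min(\phi(\xi),\kappa)$ on $\mathcal R_\xi$. By the residue theorem,

$$\mathbf 1_{\{\operatorname{Re}\zeta<\xi\}}\,e^{\lambda t}-g_\lambda(t)=\frac{e^\lambda A_n(\zeta)}{2\pi i}\oint_{\mathcal R_\xi}\frac{e^{n(z-\eta)(t-1)}}{A_n(z)(z-\zeta)}\,dz. \tag{5}$$

**Lemma 3.** Fix an exponential polynomial $f$, a modulus $k$, and $0<\eta<1/4$ with $\phi(\eta)<\kappa$. For large $n$ there are $g_n\in\mathscr S_n$, with poles among the points $n(i\omega_j-\eta)$, such that

$$\|f^\flat-g_n^\flat\|_{\mathscr A}\le Ce^{-n(\kappa-\eta-\phi(\eta))}\log n,\qquad \lim_{n\to\infty}\Gamma(g_n)=\int_2^{1+\phi'(\eta)}|f|.$$

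**Proof.** Write $f(t)=\frac1{2\pi i}\oint\hat f(\lambda)e^{\lambda t}d\lambda$ over a fixed circle enclosing the poles of $\hat f$. Put $g_n=\frac1{2\pi i}\oint\hat f(\lambda)g_\lambda\,d\lambda$. Uniformly on this circle, $np(\zeta)=n\phi(\eta)+O(1)$. The first assertion now follows from (4).

Let $t\ge2$ and $t_0=1+\phi'(\eta)$. Apply (5) with $\xi=\eta\pm n^{-1/2}$, taking the upper sign if $t\le t_0$ and the lower sign otherwise. For large $n$, on $\mathcal R_\xi$,

$$np\ge n\phi(\xi)=n\phi(\eta)\pm\sqrt n\,(t_0-1)+O(1),\qquad |e^{n(z-\eta)(t-1)}|\le e^{\pm\sqrt n(t-1)}.$$

Also $\oint|dz|/|z-\zeta|=O(\log n)$. Integrating in $\lambda$, we obtain

$$|\mathbf 1_{\{t\le t_0\}}f(t)-g_n(t)|\le Ce^{-\sqrt n|t-t_0|}\log n\qquad(t\ge2).$$

The integral of the right-hand side tends to zero. □

### 3.2. A bound valid for all pole locations

We next show that a stable exponential polynomial with bounded tail which is very small on $[0,2]$ must remain weakly small for some additional time. The proof constructs an input whose response vanishes after time $2$. Lemma 4 provides the modulus of its transform, and Lemma 5 corrects the phase.

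We use the following standard facts on Hardy spaces of the right half-plane [15, Chapters II and III]. A zero-free holomorphic function with nonnegative real part is outer. A function of the Smirnov class with square-integrable boundary values belongs to $H^2$. Finally, $\log|F(\sigma)|\le\int\log|F(iy)|P_\sigma(y)\,dy$ for $F\in H^\infty$ and $\sigma>0$.

**Lemma 4.** Let $0<k<1$, and let $\nu\ge0$ satisfy $\int_{\mathbb R}\nu=m<N$. There are real $U,d\in L_1(\mathbb R)$ and $G\in H^\infty$ such that, almost everywhere,

$$U\ge0,\qquad 0\le1-\pi\nu+d\le1,\qquad G(iy)=\exp\Big(-U(y)+i\int_0^yd\Big),$$

and

$$\int\min(U,N\kappa)\,P_\sigma\le1+NL(\sigma/N)\qquad(\sigma>0). \tag{6}$$

**Proof.** *Step 1: a comparison function.* Put $L_N(z)=NL(z/N)$ and $W(y)=Nw(y/N)$. For $0<h\le1$ let

$$R=\int_0^\infty e^{-\tau}P_{h\tau}\,d\tau .$$

This is a symmetric decreasing probability density with Fourier transform $(1+h|\xi|)^{-1}$. The Cauchy–Riemann equations give

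$$\int_{-r}^r(W-P_x*W)=-2\int_0^x\operatorname{Im}L_N(\tau+ir)\,d\tau ,$$

and hence

$$\frac1h\int_{-r}^r(W-R*W)=-2\int_0^\infty e^{-\tau}\operatorname{Im}L_N(h\tau+ir)\,d\tau .$$

The function $L_N$ is bounded and uniformly continuous. As $h\to0$, the right-hand side therefore tends to $2N\operatorname{Im}\phi(ir/N)-2r$, uniformly in $r$. For $r\ge Na$ this limit is at least $\pi N-2r$. Since $m<N$, we can fix $h$ so that

$$\int_{-r}^rR*W+h(\pi m-2r)\le\int_{-r}^rW\qquad(r\ge Na). \tag{7}$$

For integrable $Y\ge0$, write $Y\prec W$ if $\int_SY\le\int_{-r}^rW$ for every $r$ and every set $S$ of measure $2r$. Decomposition into level sets then gives $\int YJ\le\int WJ$ for each symmetric decreasing $J$. The same holds for the symmetric decreasing rearrangement $Y^*$. The Riesz rearrangement inequality [16, Theorem 3.7] gives the first inequality in

$$\int_SR*Y\le\int Y^*\,(R*\mathbf 1_{[-r,r]})\le\int_{-r}^rR*W\qquad(|S|=2r,\ Y\prec W). \tag{8}$$

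*Step 2: an iteration.* Define an increasing sequence of integrable functions by

$$V_0=0,\qquad V_{j+1}=\big(R*V_j+h(\pi\nu-1)\big)_+ .$$

Put $Y_j=\min(V_j,N\kappa)$ and $Z_j=V_j-Y_j$. We prove by induction that $Y_j\prec W$.

Assume this for $j$. The sets $S_0=\{V_{j+1}>N\kappa\}$ and $S_1=\{V_{j+1}>0\}$ have finite measure. If $S_0\subset S\subset S_1$ and $|S|=2r$, then

$$\int_SY_{j+1}+\int Z_{j+1}=\int_SV_{j+1}\le\int_SR*Y_j+\int_SR*Z_j+h(\pi m-2r). \tag{9}$$

Here $\int_SR*Z_j\le\int Z_j\le\int Z_{j+1}$. For $r\ge Na$, (7) and (8) therefore give

$$\int_SY_{j+1}\le\int_{-r}^rW. \tag{10}$$

For $r\le Na$, (10) holds for any set of measure $2r$, because $W=N\kappa$ on $[-Na,Na]$.

Taking $S=S_0$ in (10) shows that $|S_0|\le2Na$, since $W<N\kappa$ outside that interval. If $|S_0|\le2r\le|S_1|$, the largest integral of $Y_{j+1}$ over a set of measure $2r$ is attained on a set between $S_0$ and $S_1$. If $2r>|S_1|$, it equals the integral over $S_1$. Thus (10) holds for all sets, and the induction is complete.

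*Step 3: the limit.* Take $S=S_0$ in (9). Since $R*Y_j\le N\kappa=Y_{j+1}$ on $S_0$, and $|S_0|\le 2Na$, we get

$$\int Z_{j+1}\le\Big(\int_{-Na}^{Na}R\Big)\int Z_j+h\pi m .$$

The factor in parentheses is less than $1$, so $\int Z_j$ is bounded. Hence $V=\lim V_j$ is integrable, and $\min(V,N\kappa)\prec W$.

Put $U=R*V$ and $d=(V-U)/h$. From $V=(U+h(\pi\nu-1))_+$ we obtain

$$1-\pi\nu+d=(1-\pi\nu-U/h)_+\in[0,1],\qquad U\le V+1.$$

Since $\int WP_\sigma=NL(\sigma/N)$, inequality (6) follows.

Finally let

$$G(s)=\exp\Big(-\frac1\pi\int\frac{U(\tau)}{s-i\tau}\,d\tau\Big),$$

so that $\log|G(x+iy)|=-(P_x*U)(y)\le0$. The Fourier transform of $d$ is $|\xi|$ times that of $U$. Therefore

$$\partial_y\arg G=\partial_x\log|G|=P_x*d.$$

Letting $x\to0$ gives the stated boundary values, after multiplication of $G$ by a constant of modulus one. □

**Lemma 5.** There is an absolute constant $C$ with the following property. Let $0<k<1$, $v\in\mathscr S_n$, $N=n+4$ and $B>0$. If

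$$\Gamma(v)\le B,\qquad\|v^\flat\|_{\mathscr A}\le Be^{-N\kappa},$$

then for all $\sigma>0$,

$$|\hat v^\sharp(\sigma)|\le CB\,(\sigma+\sigma^{-1})^4\exp\big(\sigma-N\phi(\sigma/N)\big). \tag{11}$$

**Proof.** We may take $B=1$. Let $\mu_1,\dots,\mu_n$ be the zeros of a stable polynomial annihilating $v$, and put $\mu_{n+1}=\mu_{n+2}=\mu_{n+3}=-1$. Define

$$\Theta(s)=\prod_{j=1}^n\frac{s+\bar\mu_j}{s-\mu_j},\qquad \nu(y)=\frac1\pi\sum_{j=1}^{n+3}\frac{|\operatorname{Re}\mu_j|}{|iy-\mu_j|^2}.$$

Then $\int\nu=n+3<N$, so Lemma 4 applies. The function $\psi(y)=\int_0^y(1-\pi\nu+d)$ is nondecreasing and $1$-Lipschitz. On the imaginary axis, the argument of $\Theta(s)\big(\frac{s-1}{s+1}\big)^3$ has derivative $-2\pi\nu$. Hence, for $s=iy$,

$$e^{2s}\,\Theta(s)\Big(\frac{s-1}{s+1}\Big)^3\frac{G(s)}{\overline{G(s)}}=c_1e^{2i\psi(y)},\qquad|c_1|=1. \tag{12}$$

*Step 1: correcting the phase.* Let $\beta=\pi\lfloor\psi/\pi\rfloor+\pi/2-\psi$, so that $|\beta|\le\pi/2$. Put

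$$H(s)=\exp\Big(\frac i\pi\int\Big(\frac1{s-i\tau}-\frac{i\tau}{1+\tau^2}\Big)\beta(\tau)\,d\tau\Big).$$

Then $\arg H(x+iy)=(P_x*\beta)(y)$ and $|H(1)|=1$. In particular $\operatorname{Re}H\ge0$. Almost everywhere on the imaginary axis, $H/\overline H=-e^{-2i\psi}$ and

$$\log|H(iy)|=\frac1\pi\,\mathrm{p.v.}\!\int\Big(\frac1{y-\tau}+\frac\tau{1+\tau^2}\Big)\beta(\tau)\,d\tau .$$

We bound this expression from above in three parts.

- Since $\beta+\psi$ is nondecreasing, $\beta(y-t)-\beta(y+t)\le2t$ for $t>0$. The term $1/(y-\tau)$ on $|\tau-y|<1$ therefore contributes at most $2/\pi$.
- On $|\tau|\le2(1+|y|)$, the rest of that term and the term $\tau/(1+\tau^2)$ each contribute at most $\log(1+|y|)+C$.
- On the remaining set the whole kernel is $O((1+|y|)/\tau^2)$ and contributes at most $C$.

Thus $|H(iy)|\le C(1+y^2)$.

The Schwarz–Pick inequality gives $|H'(x)|\le|H(x)|/x$ for $x>0$, so $|\log|H(\sigma)||\le|\log\sigma|$. Conjugate functions have equal variance with respect to harmonic measure. Consequently

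$$\int\big|\log|H(iy)|\big|\,P_\sigma(y)\,dy\le|\log\sigma|+\pi/2. \tag{13}$$

*Step 2: the input.* The function $\hat u=GH/(1+s)^3$ belongs to the Smirnov class, and $|\hat u(iy)|\le C/(1+|y|)$. It is therefore the transform of some $u\in L_2(0,\infty)$ with $\|u\|_2\le C$.

By (12), $e^{2s}\Theta\hat u=c_2\overline{\hat u}$ on the imaginary axis, with $|c_2|=1$. There we have

$$e^{2s}\hat u\hat v=c_2\,\overline{\hat u}\;\hat v/\Theta .$$

The function $\hat v/\Theta$ is strictly proper with all poles in $\operatorname{Re}s>0$. Both factors on the right are thus transforms of functions supported in $t\le0$. It follows that $u*v$ vanishes for $t>2$.

Now $v=v^\flat+v^\sharp(\cdot-2)$, so $(u*v^\sharp)(t-2)=-(u*v^\flat)(t)$ for $t>2$. Young's inequality gives $\|u*v^\sharp\|_2\le Ce^{-N\kappa}$. By Plancherel's theorem, the function

$$X(y)=e^{N\kappa}|\hat u(iy)\hat v^\sharp(iy)|$$

satisfies $\|X\|_2\le C$.

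*Step 3: the estimate.* On the imaginary axis,

$$\log|\hat v^\sharp|=U-N\kappa+\log X-\log|H|+3\log|1+iy| .$$

We also know that $\log|\hat v^\sharp|\le0$. Hence

$$\log|\hat v^\sharp|\le\min(U,N\kappa)-N\kappa+\log^+X+\big|\log|H|\big|+3\log|1+iy| .$$

Integrate against $P_\sigma$. By (6), the first two terms contribute at most $1+\sigma-N\phi(\sigma/N)$. By Jensen's inequality, the third contributes at most $\frac12\log(1+C/\sigma)$. The fourth is bounded by (13), and the last contributes $3\log(1+\sigma)$. This proves (11). □

### 3.3. The exact rate

**Theorem 1.** Let $f$ be an exponential polynomial and let $0<M<\Gamma(f)$. Define $T>\vartheta$ by $\int_\vartheta^T|f|=M$, and put $k=\vartheta/(2T-\vartheta)$. Then

$$\lim_{n\to\infty}\varepsilon_n(f,M)^{1/n}=e^{-\kappa(k)} .$$

The limit is unchanged if the poles are confined to $\operatorname{Re}s\le-\alpha$ for a fixed $\alpha>0$. For real $f$, it is also unchanged if the approximants are required to be real.

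**Proof.** With $\vartheta=2$ we have $T=1+1/k$.

*Upper bound.* In Lemma 3, $1+\phi'(\eta)<T$. Since $f$ is analytic and nonzero, $\Gamma(g_n)<M$ for large $n$. Letting $n\to\infty$ and then $\eta\to0$ gives $\limsup\varepsilon_n^{1/n}\le e^{-\kappa(k)}$.

The poles have real part $-n\eta$, so they eventually satisfy any fixed margin. The set of points $n(i\omega_j-\eta)$ is closed under conjugation. For real $f$ we may thus replace $g_n$ by its real part without increasing the order, the error or the gain.

*Lower bound.* Suppose that $\liminf\varepsilon_n^{1/n}<e^{-\kappa(k)}$, and let $m$ be the order of $f$. By continuity of $\kappa$, there is $k_1<k$ such that, for infinitely many $n$, some $g_n\in\mathscr S_n$ satisfies

$$\Gamma(g_n)\le M,\qquad\|f^\flat-g_n^\flat\|_{\mathscr A}\le e^{-(n+m+4)\kappa(k_1)}.$$

Choose $\sigma_0>0$ so that $e^{-\sigma_0t}f$ is stable, and put $v_n=e^{-\sigma_0t}(f-g_n)\in\mathscr S_{n+m}$. The gains $\Gamma(v_n)$ are bounded by some $B\ge1$. Along a subsequence, the measures $v_n^\sharp\,dt$ converge weak-* to a finite measure $\varpi$ on $[0,\infty)$.

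Apply Lemma 5 with modulus $k_1$. Since $N\phi(\sigma/N)\to\sigma/k_1$, we find

$$|\hat\varpi(\sigma)|\le C\sigma^4e^{-\sigma(1/k_1-1)}\qquad(\sigma\ge1).$$

For $0<\ell<1/k_1-1$, the function $e^{\ell s}\hat\varpi(s)$ has exponential type and is bounded on the imaginary and positive real axes. By the Phragmén–Lindelöf principle in the two quadrants, it is bounded in the right half-plane. The Paley–Wiener theorem then shows that $\varpi$ vanishes on $[0,\ell)$.

Hence $\int g_n\varphi\to\int f\varphi$ for every continuous $\varphi$ with compact support in $(2,1+1/k_1)$. Taking the supremum over $|\varphi|\le1$ gives

$$M\ge\int_2^{1+1/k_1}|f|>\int_2^T|f|=M,$$

a contradiction. □

**Corollary 1.** Under the assumptions of Theorem 1, the least order giving accuracy $\varepsilon$ with tail gain at most $M$ is asymptotic to $\log(1/\varepsilon)/\kappa(k)$ as $\varepsilon\to0$.

## 4. Discussion on the role of the gain

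### 4.1. Growing gain

For an elementary distributed delay, a single formula covers every rate of growth of the allowed gain.

**Theorem 2.** Let $\operatorname{Re}\lambda>0$, and let $M_n$ be finite with $M_n\to\infty$. Then

$$\varepsilon_n(e^{\lambda t},M_n)^{1/n}\sim\frac{e\,\vartheta\operatorname{Re}\lambda}{4n\,\big(1-M_n^{-2/n}\big)}. \tag{14}$$

**Proof.** By concavity, $x_n\sim x_n'$ implies $1-e^{-x_n}\sim1-e^{-x_n'}$ for positive sequences. Constant factors in $M_n$, and hence in $f$, therefore do not affect (14). After rescaling and multiplying by $e^{-it\operatorname{Im}\lambda}$, we may assume $\vartheta=2$ and $\lambda>0$. The right-hand side of (14) tends to zero and is at least a constant times $1/n$.

We first show that, as $k\to0$ and $\zeta\to0^+$,

$$e^{\phi(\zeta)-\kappa}\sim\frac{e\,\zeta}{2(1-e^{-2\phi(\zeta)})}. \tag{15}$$

The classical expansions $b=1+O(k^2)$, $\mathbf K(k')=\log(4/k)+o(1)$ and $\mathbf E(k')=1+o(1)$ give $e^{-\kappa}\sim ea/4$. Put $\theta=\operatorname{arsinh}(\zeta/a)$. From $1\le\sqrt{b^2+\tau^2}\le b+\tau$ we get

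$$\theta\le\phi(\zeta)\le\min\big(b\theta+\zeta,\ (b+\zeta)\theta\big).$$

Since $\theta=O(\log(1/k))$, it follows that $\phi(\zeta)-\theta\to0$ and $\phi(\zeta)/\theta\to1$. The identity $ae^\theta=2\zeta/(1-e^{-2\theta})$ now gives (15).

By continuity in $k$, any value larger than $\zeta$ can be prescribed for $\phi(\zeta)$. The corresponding modulus satisfies $k\le\zeta/\phi(\zeta)$, so it tends to zero in both choices made below.

*Lower bound.* Let $g\in\mathscr S_n$ have error $\varepsilon$ and $\Gamma(g)\le M_n$. We may assume $\varepsilon\le1/(12\lambda)$. Define $v\in\mathscr S_{n+1}$ by

$$\hat v(s)=\frac{s-\lambda}{s+\lambda}\Big(\frac1{s-\lambda}-\hat g(s)\Big).$$

The first factor is causal and has $\mathscr A$-norm $3$. Hence $\|v^\flat\|_{\mathscr A}\le3\varepsilon$, and $\Gamma(v)\le1/\lambda+3\|g\|_1\le4M_n$ for large $n$. Also $\hat v(\lambda)=1/(2\lambda)$, so $|\hat v^\sharp(\lambda)|\ge1/(4\lambda)$.

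Let $N=n+5$, and choose $k$ with $N\phi(\lambda/N)=\log M_n+C_1$. If $C_1=C_1(\lambda)$ is large enough, (11) fails for $\sigma=\lambda$ and $B=4M_n$. Lemma 5 then forces

$$3\varepsilon>4M_ne^{-N\kappa}=4e^{-C_1}e^{N(\phi(\lambda/N)-\kappa)}.$$

Taking $n$th roots and using (15) gives the lower bound.

*Upper bound.* Fix $\delta>0$. Use (3) with $\eta=\delta/n$ and $\zeta=(\lambda+\delta)/n$. Choose $k$ with $n\phi(\zeta)=\log M_n-C_2$, where $C_2$ is fixed below.

Apply (5) with $\xi=\eta/2$. By concavity $n\phi(\xi)\ge(\xi/\zeta)\,n\phi(\zeta)\to\infty$, so $|A_n|\ge1$ on $\mathcal R_\xi$ for large $n$. For $t\ge2$, the horizontal sides contribute at most $Ce^{-\delta(t-1)/2}$ to the contour integral.

On a vertical side put $z=\pm\xi+iy/n$. Its contribution is at most $e^{-\delta(t-1)/2}$ times the modulus of the Fourier transform of a function bounded by $|\lambda+iy|^{-1}$. Plancherel's theorem and the Cauchy–Schwarz inequality give

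$$\Gamma(g_\lambda)\le C_3e^{n\phi(\zeta)},$$

where $C_3$ depends only on $\lambda$ and $\delta$. With $C_2=\log C_3$ the gain is at most $M_n$.

By (4) and (15), the upper bound in (14) holds with $\lambda+\delta$ in place of $\lambda$. Let $\delta\to0$. □

### 4.2. Unrestricted gain

We now take $M=\infty$, which is the problem posed in [8]. Let $\Lambda$ be the set of poles of $\hat f$ in $\operatorname{Re}s>0$. If $\Lambda$ is empty, the approximants $e^{-\delta t}f$ with $\delta\to0^+$ show that $\varepsilon_n(f,\infty)=0$ once $n$ reaches the order of $f$. Otherwise put

$$\rho_n=\inf_q\max_{\lambda\in\Lambda}|q(\lambda)|,$$

where $q$ is monic of degree $n$ with zeros in $\operatorname{Re}s<0$. Allowing zeros on the imaginary axis does not change the infimum. The sequence is submultiplicative, so $\rho=\lim\rho_n^{1/n}$ exists. Moreover $\rho\ge\max_\Lambda\operatorname{Re}\lambda>0$.

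**Theorem 3.** If $f$ is an exponential polynomial with $\Lambda\ne\emptyset$, then

$$\lim_{n\to\infty}\big(n!\,\varepsilon_n(f,\infty)\big)^{1/n}=\frac{\rho\,\vartheta}4. \tag{16}$$

For $f(t)=e^{\lambda t}$ with $\operatorname{Re}\lambda>0$,

$$\varepsilon_n(f,\infty)=\frac{\vartheta\,e^{\vartheta\operatorname{Re}\lambda/2}}{n!}\Big(\frac{\vartheta\operatorname{Re}\lambda}4\Big)^n\big(1+O(1/n)\big). \tag{17}$$

The upper bound in (17) is classical polynomial approximation. The new part of (17) is that no choice of complex stable poles does asymptotically better.

**Proof.** Let $\mathsf U_N$ be the Chebyshev polynomial of the second kind. Put $\varsigma(t)=\operatorname{sign}\mathsf U_N(t-1)$ on $[0,2]$ and $\varsigma=0$ elsewhere. We use three classical facts [17]:

- $\varsigma$ is orthogonal to polynomials of degree less than $N$;
- $\int_{-1}^1|\mathsf U_N|=2$;
- on $\mathbb R$, Kolmogorov's inequality gives $\|F^{(N-j)}\|_\infty\le\frac\pi2\|F\|_\infty^{j/N}\|F^{(N)}\|_\infty^{1-j/N}$.

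*Step 1: polynomial interpolation.* Let $\Pi$, of degree less than $N$, interpolate $e^{\lambda t}$ at the zeros of $\mathsf U_N(t-1)$. By the Hermite–Genocchi formula,

$$e^{\lambda t}-\Pi(t)=\frac{\lambda^N}{2^NN!}\,\mathsf U_N(t-1)\,\mathbb E\,e^{\lambda\Xi},$$

where $\Xi$ is a convex combination of $t$ and the $N$ zeros, with weights uniform on the simplex. Its mean is $1+O(1/N)$ and its variance is $O(1/N)$. Thus, uniformly on $[0,2]$,

$$e^{\lambda t}-\Pi(t)=\frac{\lambda^Ne^\lambda}{2^NN!}\,\mathsf U_N(t-1)\big(1+O(1/N)\big). \tag{18}$$

In (17) we may again assume $\lambda>0$. Taking $N=n$ and the approximants $e^{-\delta t}\Pi$ with $\delta\to0^+$ proves the upper bound in (17).

*Step 2: the lower bounds.* The function

$$F(t)=\int_t^\infty\frac{(\tau-t)^{N-1}}{(N-1)!}\,\varsigma(\tau)\,d\tau$$

is supported in $[0,2]$. It satisfies $(-D)^NF=\varsigma$ and $\|F\|_\infty\le2^N/N!\le(2e/N)^N$. Since $\pi e<9$, Kolmogorov's inequality gives $\|F^{(N-j)}\|_\infty\le(9/N)^j$ for $0\le j\le N$. For any monic $\tilde q$ of degree $N$ we therefore have

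$$\|\tilde q(-D)F\|_\infty\le\prod_{\tilde q(\mu)=0}(1+9|\mu|/N),$$

with zeros counted by multiplicity. For fixed $\lambda\neq0$, (18) also gives

$$\int e^{\lambda t}F=\lambda^{-N}\int e^{\lambda t}\varsigma=\frac{2^{1-N}e^\lambda}{N!}\big(1+O(1/N)\big).$$

Let $q_f$, of degree $m$, be the minimal polynomial annihilating $f$. Let $g\in\mathscr S_n$ be annihilated by the stable polynomial $q(s)=\prod_{j=1}^n(s-\mu_j)$. For $\lambda\in\Lambda$ take $\tilde q=q\,q_f/(s-\lambda)$ and $N=n+m-1$. Then

$$\tilde q(D)(f-g)=c_\lambda q(\lambda)e^{\lambda t},$$

where $c_\lambda\ne0$ depends only on $f$ and $\lambda$. Integrating $f-g$ against $\tilde q(-D)F$ gives, uniformly in $g$,

$$\|f^\flat-g^\flat\|_{\mathscr A}\ge\frac{2^{1-N}|c_\lambda e^\lambda|}{N!}\big(1+O(1/n)\big)\prod_{j=1}^n\frac{|\lambda-\mu_j|}{1+9|\mu_j|/N}. \tag{19}$$

For $f=e^{\lambda t}$ with $\lambda>0$, we have $N=n$, $c_\lambda=1$ and $|\lambda-\mu_j|^2\ge\lambda^2+|\mu_j|^2$. By Cauchy–Schwarz, each factor of the product is at least $\lambda(1+81\lambda^2/n^2)^{-1/2}$. This completes the proof of (17).

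In general, let $r=\max_\Lambda|\lambda|$ and $N\ge27r$. A factor with $|\mu_j|>3r$ is at least $r\ge|\lambda|$, so we may replace that $\mu_j$ by $0$. The remaining denominators have product at most $e^{27r}$. For some $\lambda\in\Lambda$, the product in (19) is thus at least $e^{-27r}\rho_n$. This proves the lower bound in (16).

*Step 3: the upper bound in (16).* Fix $\rho'>\rho$. Choose a stable monic $q_0$, of degree $l$, with $|q_0|<\rho'^{\,l}$ on small disjoint closed discs in $\operatorname{Re}s>0$ centred at the points of $\Lambda$. For large $n$ divisible by $l$, put $q=q_0^{n/l}$. We apply Lemma 2 with $b=1$ and

$$A(z)=n^{-n}q(nz)\,e^{n\chi(z)},\qquad \chi(z)=\sqrt{1+z^2}-\log\big(1+\sqrt{1+z^2}\big).$$

On the cuts $|ze^{\chi(z)}|=1$. On $|z|=n$ we have $\log|ze^{\chi(z)}|=|\operatorname{Re}z|+O(1/n)$. Since the zeros of $q$ are bounded, $|n^{-n}q(nz)|\ge|z|^n/C$ for $|z|\ge1$. Thus $A_0$ can be taken independent of $n$.

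For $\lambda$ on the discs, $|A(\lambda/n)|\le C(e\rho'/2n)^n$. With $\zeta=\lambda/n$, the function $e^\lambda Q(t-1)$ is annihilated by $q(D)$ and approximates $e^{\lambda t}$ on $[0,2]$ within $C(e\rho'/2n)^n\log n$.

Integrating against $\hat f(\lambda)\,d\lambda/(2\pi i)$ around the discs approximates the part of $f$ with exponents in $\Lambda$. The remaining part is approximated arbitrarily well with at most $m$ further poles. Hence

$$\varepsilon_{n+m}(f,\infty)\le C\Big(\frac{e\rho'}{2n}\Big)^n\log n .$$

Monotonicity in $n$, Stirling's formula and $\rho'\to\rho$ finish the proof. □

When $\Lambda\ne\emptyset$ and the gain is free, the least order for accuracy $\varepsilon$ is therefore asymptotic to $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For a single growing exponential, Theorem 2 shows that matching the constant in (16) requires $M_n^{1/n}\to\infty$.

## 5. Application to stabilization

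Consider a plant with coprime factors $n_p,d_p\in\mathscr A$. Suppose that a controller with factors $n_c\in\mathscr A$ and $\delta_0+f^\flat$ satisfies

$$n_p*n_c+d_p*(\delta_0+f^\flat)=\delta_0,$$

where $\delta_0$ is the Dirac mass. We replace $f^\flat$ by the realization (1), and suppose that its delay line has transfer function $e^{-\vartheta s}(1+\hat\Delta)$ with $\|\Delta\|_{\mathscr A}\le\gamma$. The small gain argument of [8, Lemma 6] takes the following form.

**Corollary 2.** Let $f$, $M$ and $k$ be as in Theorem 1, and assume $\gamma M\|d_p\|_{\mathscr A}<1$. There are $g_n\in\mathscr S_n$ with nominal error $e^{-n\kappa(k)+o(n)}$ such that, for all large $n$, the closed loop is BIBO stable for every such $\Delta$.

**Proof.** Choose $g_n$ with $\Gamma(g_n)\le M$ attaining the rate of Theorem 1. The implemented kernel is $g_n^\flat-\Delta*g_n^\sharp(\cdot-\vartheta)$. Its distance from $f^\flat$ is at most $\|f^\flat-g_n^\flat\|_{\mathscr A}+\gamma M$. For large $n$, the Bézout expression thus differs from $\delta_0$ by less than $1$ in norm, and is invertible in $\mathscr A$. □

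For example, the plant $e^{-s}/(s-1)$ treated in [8] has $\vartheta=1$, $f(t)=2e^t$ and $\hat d_p=(s-1)/(s+1)$, so that $\|d_p\|_{\mathscr A}=3$. An approximation of $e^t$ with error $\varepsilon$ and tail gain $M$ preserves stability if $6(\varepsilon+\gamma M)<1$. For $e^t$ we have $T=\log(e+M)$, and Theorem 1 gives the following rounded values.

| $M$ | $k$ | $\lim\varepsilon_n^{1/n}$ | Asymptotic number of states per decimal digit |
|---|---|---|---|
| $0.626$ | $1/\sqrt2$ | $0.557$ | $3.93$ |
| $1.763$ | $1/2$ | $0.363$ | $2.28$ |
| $242.0$ | $1/10$ | $0.068$ | $0.86$ |

## 6. Conclusion

The density theorem of [8] has an exact quantitative form. For an unstable exponential-polynomial kernel and a fixed tail gain, the optimal convergence is geometric. Its ratio depends only on $T/\vartheta$, where $T$ is the time at which the continued kernel exhausts the allowed gain. The explicit approximants (3) come arbitrarily close to this ratio. With an exponentially growing mode and no bound on the gain, the optimal convergence is factorial. The subexponential factor in Theorem 1 remains undetermined, as does the analogue of Theorem 2 for kernels with several modes.
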